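# Approximating Rooted Connectivity Augmentation Within o(k)

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rooted connectivity augmentation problem we are given an undirected graph whose zero-cost edges contain $k-1$ openly disjoint paths from a root to each terminal. The goal is to buy a cheapest set of further edges that raises this number to $k$. The problem is hard to approximate within $k^{\delta}$ for some $\delta>0$, and the best approximation ratio known is Nutov's $O(k)$.

We show that the linear bound is not the truth for fixed $k$. We give a randomized algorithm with expected approximation ratio $O(k/(\log k)^{1/11})$ and running time $n^{\mathrm{poly}(k)}$. The graph, the costs and the number of terminals are arbitrary. The result concerns augmentation by one unit, and we do not obtain a ratio of $o(k)$ for building all $k$ paths from scratch.

## 1 Introduction

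A central task in network design is to buy a cheap subgraph that keeps its users connected to a server when some vertices fail. In the *undirected rooted $k$-connectivity* problem, we are given a graph with edge costs, a root $r$ and a set $T$ of terminals. We seek a cheapest subgraph with $k$ openly disjoint $r,t$-paths for every $t\in T$. For $k=1$ this is the Steiner tree problem.

We study the *augmentation* version, in which the zero-cost edges already supply $k-1$ of the paths. This version is central to both the upper and the lower bounds. Nutov [11] gave an $O(k)$-approximation for it, and derived from it an $O(k\log k)$-approximation for the general problem. Cheriyan, Laekhanukit, Naves and Vetta [2], building on Chakraborty, Chuzhoy and Khanna [1], proved hardness within $k^{\delta}$, and their instances are augmentation instances. That result addressed Khanna's question [6] on the correct dependence on $k$.

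The hardness exponent for rooted $k$-connectivity was later improved by Laekhanukit [7], Manurangsi [9], and Minzer and Zheng [10], and it can now be taken arbitrarily close to $1/5$. For a related augmentation problem with arbitrary demand pairs, Long, Mahabadi and Tarnawski [8] obtain the ratio $O(k+\log n)$. We know of no earlier algorithm for rooted augmentation with ratio $o(k)$, even for fixed $k$.

### 1.1 Definitions and notation.

Edges of cost zero are *free*, and the other edges are *links*. The cost of a link set $J$ is $c(J)$. We assume that the instance is feasible and write $\mathrm{opt}$ for its optimum.

We subdivide every free edge. We replace every link $uv$ by a link $u'v'$ of the same cost and two free edges $uu'$ and $vv'$. The new vertices $u',v'$ are *ports*. These changes do not affect the problem.

A *cut* is a pair $X=(X^\circ,X^+)$ with $X^\circ\subseteq X^+\subseteq V-r$, such that every free neighbor of a vertex of $X^\circ$ lies in $X^+$. The vertices of $X^\circ$ are *inner*, and $\partial X=X^+\setminus X^\circ$ is the *boundary*. Inclusion, intersection and union are taken coordinatewise, and $X\setminus Y=(X^\circ\setminus Y^+,\,X^+\setminus Y^\circ)$. These operations produce cuts, and

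$$|\partial(X\cap Y)|+|\partial(X\cup Y)|=|\partial X|+|\partial Y|,\tag{1}$$

$$|\partial(X\setminus Y)|=|\partial X|+|X^\circ\cap\partial Y|-|\partial X\cap Y^\circ|.\tag{2}$$

A cut with an inner terminal has $|\partial X|\ge k-1$, and it is *tight* if equality holds. By (1), two tight cuts with a common inner terminal have a tight intersection and a tight union. By (2), if both differences of two tight cuts have an inner terminal, then both differences are tight.

The boundary of a tight cut lies on $k-1$ free paths from a terminal to $r$, so it contains no port. A link *covers* a tight cut if exactly one of its ends is inner. A link that covers neither of two tight cuts does not cover their intersection, union or differences. By Menger's theorem, a link set is feasible if and only if it covers all tight cuts.

Throughout,

$$L=\log_2k,\qquad \varepsilon=L^{-1/10}.$$

We assume that $k$ exceeds a large absolute constant, since smaller $k$ are handled by [11]. All hidden constants are absolute.

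### 1.2 Summary of our results.

**Theorem 1.** *For $k\ge2$, there is a randomized algorithm for undirected rooted connectivity augmentation that runs in time $n^{\mathrm{poly}(k)}$ and always returns a feasible solution. Its expected cost is $O\big(k/(\log k)^{1/11}\big)\cdot\mathrm{opt}$.*

Running times omit a factor polynomial in the encoding length of the costs. Applying the theorem $m$ times gives the following.

**Corollary 2.** *Suppose that the free edges contain $k-m$ openly disjoint paths from the root to each terminal. Then undirected rooted $k$-connectivity has an expected $O\big(mk/(\log k)^{1/11}\big)$-approximation in time $n^{\mathrm{poly}(k)}$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the hardness of augmentation in [2] cannot be strengthened to NP-hardness within $\Omega(k)$ for all large fixed $k$. We have not optimized the exponent $1/11$. We leave open whether a ratio of $o(k)$ is possible for $m=k$, and whether it is possible in time polynomial in both $n$ and $k$.

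### 1.3 Our techniques.

We start from Nutov's framework of cores and halos [11]. It reduces the problem to buying one path, called a *route*, for each of many clients. Each client has its own residual digraph. Buying the routes separately loses a factor $O(k)$, because a link of the optimum may serve about $k$ clients.

To do better, we cut the optimal routes into pieces and group pieces of different clients into *bundles* of bounded complexity. A linear program chooses bundles fractionally, and we sample each bundle at $o(k)$ times its value. A client then receives pieces of many unrelated routes. We show that these pieces can be spliced into a route, provided that all but a few of their ends lie in a small set of *hubs* known in advance.

The main work is to show that the optimum can be cut up in this way. A long part of a route that avoids critical vertices can be followed by most other clients that meet it. Such parts either lead to few destinations, or offer those clients an alternative way to finish. A short part lies near a critical vertex, and uncrossing then limits the number of clients for which it is relevant.

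The facts on halos in Section 2.1 and the doubling argument in Section 2.4 are from [11]. Lemma 4 is a version of the standard moat-packing bound. The dynamic program in Section 4.3 follows the bounded-width approach of Feldman and Ruhl [4] and Feldmann and Marx [5].

## 2 Reduction to covering halos

This section reduces Theorem 1 to a problem about simultaneous shortest paths.

### 2.1 Cores and halos.

A *core* is a minimal tight cut. A tight cut that shares an inner terminal with a core contains that core. We choose one inner terminal from each core and call it a *client*.

The *halo* $\mathcal F_t$ of a client $t$ consists of the tight cuts whose only inner client is $t$. It is closed under intersection and union. Let $M_t$ be its largest member. A vertex is *$t$-critical* if it lies in the boundary of some member of $\mathcal F_t$, and $K_t$ denotes the set of these vertices.

Two clients are *in conflict* if all inner terminals of the core of one lie in the boundary of the largest halo member of the other. Suppose that every tight cut has at least $\gamma$ inner terminals. Then each $\partial M_t$ accounts for at most $(k-1)/\gamma$ conflicts. Hence a set of pairwise conflicting clients has size at most

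$$\omega=2(k-1)/\gamma+1\le 2k.$$

### 2.2 Routes.

Fix a family $Q_t$ of $k-1$ openly disjoint free $t,r$-paths. If $w$ is an internal vertex of one of them, let $\mathrm{pred}(w)$ be its neighbor on that path towards $t$. Otherwise let $\mathrm{pred}(w)=w$.

The residual digraph $D_t$ has two *nodes* $v^\circ,v^+$ over each vertex $v$, and the following arcs:

- a free arc $v^\circ\to w^+$ whenever $w=v$ or $vw$ is a free edge;
- a free arc $w^+\to\mathrm{pred}(w)^\circ$ for each $w\ne r$;
- arcs $u^\circ\to v^\circ$ and $v^\circ\to u^\circ$ of cost $c(uv)$ for each link $uv$.

We identify a cut $X$ with the node set $\{v^\circ:v\in X^\circ\}\cup\{v^+:v\in X^+\}$, and a port $v$ with $v^\circ$.

The tight cuts with $t$ inner are exactly the node sets that contain $t^\circ$, avoid $r^+$, and are closed under free arcs. Indeed, in both descriptions each path of $Q_t$ consists of an inner prefix, one boundary vertex, and vertices outside $X^+$, and there are no other boundary vertices. Cores and the cuts $M_t$ can therefore be computed in polynomial time.

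Let $h_t(x)$ be the distance in $D_t$ from $x$ to the nodes outside $M_t$, and let $d_t=h_t(t^\circ)$. Then $d_t$ is the minimum cost of covering $\mathcal F_t$. We call it the *weight* of $t$ and write $d(S)=\sum_{t\in S}d_t$.

For $0\le\tau<d_t$, the set $M_t(\tau)=\{x:h_t(x)>\tau\}$ is closed under free arcs, so it belongs to $\mathcal F_t$. Moreover,

$$\text{a link $e$ covers $M_t(\tau)$ for a set of $\tau$ of measure at most $c(e)$.}\tag{3}$$

The *trimmed halo* $\mathcal F'_t$ consists of the members of $\mathcal F_t$ contained in $M_t(\varepsilon d_t)$. Any cover of $\mathcal F'_t$ extends to a cover of $\mathcal F_t$ at extra cost at most $\varepsilon d_t$.

A *route* for a halo or trimmed halo is a dipath from $t^\circ$ that stops at its first node outside the largest member. A link set covers the family if and only if it contains the links of a route. A dipath in $D_t$ projects to a walk in the graph that visits each vertex at most twice.

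If $J$ does not cover $\mathcal F_t$, let $R_t(J)$ be the smallest uncovered member. It is the set of nodes reachable from $t^\circ$ using free arcs and $J$. By minimality, its inner vertices are connected by free edges and links of $J$.

### 2.3 Clients that are not in conflict.

**Lemma 3.** *Let $s,t$ be distinct clients that are not in conflict.*

*(a) If $X\in\mathcal F_t$ and $Y\in\mathcal F_s$, then $X\setminus Y\in\mathcal F_t$.*

*(b) If $J$ does not cover $\mathcal F_s$ and $v\in R_s(J)^\circ$, then $J$ covers every $X\in\mathcal F_t$ with $v\in X^+$.*

*(c) $M_t^\circ\cap K_s\subseteq K_t$.*

*(d) If a third client $s'$ is in conflict with neither $s$ nor $t$, then $M_t^\circ\cap K_s\cap K_{s'}=\emptyset$.*

*Proof.* (a) Some inner terminal of the core of $t$ lies outside $M_s^+$, and symmetrically. So both differences are tight. The cut $X\setminus Y$ is contained in $X$, so the only core it can contain is that of $t$.

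(b) Otherwise $R_s(J)\setminus X$ is an uncovered member of $\mathcal F_s$ in which $v$ is not inner.

(c) If $z\in M_t^\circ\cap\partial Y$ with $Y\in\mathcal F_s$, then $z\in\partial(M_t\setminus Y)$.

(d) Suppose that $z\in M_t^\circ\cap\partial Y\cap\partial Y'$, where $Y\in\mathcal F_s$ and $Y'\in\mathcal F_{s'}$. Put $A=Y\setminus Y'$ and $B=Y'\setminus Y$. Then $z\in\partial A\cap\partial B$ and $B^\circ\cap A^+=\emptyset$. By (a) and (2), every $X\in\mathcal F_t$ satisfies

$$|X^\circ\cap\partial B|=|\partial X\cap B^\circ|.$$

Passing from $X=M_t$ to $X=M_t\setminus A$ leaves the right side unchanged. The left side decreases because it loses $z$, a contradiction. □

**Lemma 4.** *Let a link set $O$ cover the halos of some clients, and let $P_t$ be a cheapest route in $O$ for each of them. Then $\sum_t c(P_t)\le4\omega\,c(O)\le 8k\,c(O)$. The same holds for trimmed halos.*

*Proof.* Let $e_t$ be the first link of $P_t$ at which the accumulated cost reaches $c(P_t)/2$. Let $J_t$ be the set of links before it.

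Suppose that $s,t$ are not in conflict and that $R_s(J_s)^\circ$ meets $R_t(J_t)^\circ$. By Lemma 3(b), $J_s\cup J_t$ covers both halos. It costs less than $\max\{c(P_s),c(P_t)\}$, which is impossible.

So each vertex lies in at most $\omega$ of the sets $R_t(J_t)^\circ$. Every link of $J_t+e_t$ has an end in $R_t(J_t)^\circ$. Hence $\sum_t c(P_t)/2\le2\omega\,c(O)$. □

### 2.4 From halos to all tight cuts.

Sections 3–6 prove the following.

**Theorem 5.** *In time $n^{\mathrm{poly}(k)}$, a randomized algorithm can find a link set of expected cost $O(\varepsilon k)\cdot\mathrm{opt}$ that covers all halos.*

*Proof of Theorem 1.* We work in rounds. Each round covers all halos, makes the purchased links free, and subdivides them. The optimum does not increase. A tight cut that survives a round contains two of the old cores. So we may take $\gamma=1$ initially and double $\gamma$ after each round.

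While $\gamma<1/\varepsilon$, we use Theorem 5. These rounds cost $O(\varepsilon k\log(1/\varepsilon))\cdot\mathrm{opt}$ in expectation. While $1/\varepsilon\le\gamma<k$, we buy a cheapest route for each client. By Lemma 4, these rounds cost $O(\varepsilon k+\log k)\cdot\mathrm{opt}$ in total.

Once $\gamma\ge k$, any two tight cuts either share an inner terminal or have an inner terminal in both differences. So the sets of inner ports of the tight cuts form an *uncrossable* family: with any two sets, it contains their intersection and union, or both differences. The minimal sets left uncovered by a given link set can be found by maximum flow computations. For such a family, the algorithm of Williamson, Goemans, Mihail and Vazirani [12] finds a cover of at most twice the minimum cost.

Finally, $\varepsilon\log(1/\varepsilon)=O(L^{-1/11})$. □

## 3 Separating the scales

This section shows that clients of very different weights can be served separately. The $j$-th *band* $T_j$ consists of the clients with $k^{4j}\le d_t<k^{4j+4}$.

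**Lemma 6.** *There are sets $T'_j\subseteq T_j$ and link sets $O_j$ such that $O_j$ covers $\mathcal F'_t$ for all $t\in T'_j$, and*

$$\sum_j d(T_j\setminus T_j')\le8\varepsilon k\cdot\mathrm{opt},\qquad \sum_jc(O_j)\le10\cdot\mathrm{opt}.$$

*Proof.* For each halo, take a cheapest route within a fixed optimal solution. Let $T'_j$ consist of the clients of $T_j$ whose route costs at most $d_t/\varepsilon$. The first inequality follows from Lemma 4.

Process $T'_j$ in any order. Let $J_t$ be the shortest prefix of the links of $t$'s route that covers $\mathcal F'_t$ together with the earlier sets $J_s$ of this band. Let $O_j$ be the union of these prefixes.

If $J_t\neq\emptyset$, let $R_t$ be $R_t(J)$, where $J$ is $J_t$ without its last link. Then $R_t\subseteq M_t(\varepsilon d_t)$, and every link of $J_t$ has an end in $R_t^\circ$. By Lemma 3(b) and the minimality of the prefixes, two clients of one band whose sets $R^\circ$ meet are in conflict. So a vertex lies in at most $2k$ such sets per band.

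Fix $a\in T'_j$ and $i\le j-2$. Consider $t\in T'_i$ such that $J_t$ and $J_a$ share a link $e$. We have $c(J_t)\le d_a/(\varepsilon k^4)\le\varepsilon d_a/4$, so both ends of $e$ satisfy $h_a>\varepsilon d_a/2$.

Choose $\tau$ uniformly in $[0,\varepsilon d_a/2]$. The connected set $R_t^\circ$ contains an end of $e$, which is inner in $M_a(\tau)$. It also contains $t$, which is not. By (3), with probability at least $1/2$ no link of $J_t$ covers $M_a(\tau)$. In that case $R_t^\circ$ meets $\partial M_a(\tau)$. For each $\tau$, at most $2k^2$ clients of band $i$ do so. Hence there are at most $4k^2$ such clients $t$.

Summing over $i\le j-2$, the links of $J_a$ that lie in these sets $O_i$ cost at most $8d_a/(\varepsilon k^2)\le d_a/k$. Apart from such occurrences, a link lies in at most two sets $O_j$. Therefore

$$\sum_jc(O_j)\le2\,\mathrm{opt}+\sum_a d_a/k\le10\,\mathrm{opt}.\qquad\square$$

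The total weight is at most $8k\cdot\mathrm{opt}$. So Theorem 5 follows by applying the next proposition to every band.

**Proposition 7.** *Given a band $T_0$, a randomized algorithm running in time $n^{\mathrm{poly}(k)}$ covers $\mathcal F_t$ for all $t\in T_0$. For every $T'\subseteq T_0$ and every link set $O$ that covers $\mathcal F'_t$ for all $t\in T'$, its expected cost is*

$$O\big(\varepsilon\Phi+d(T_0\setminus T')\big),\qquad\text{where }\Phi=k\,c(O)+d(T_0).$$

From now on we fix $T_0$, $T'$ and $O$. The algorithm does not know $T'$ or $O$.

## 4 The linear program

### 4.1 Anchors, guards and hubs.

The *level* of a client is $\lambda_t=2^{\lfloor\log_2d_t\rfloor}$. The band has at most $5L$ levels. Let $N(t)$ be the set of clients of the band that are in conflict with $t$ and have level at least $\lambda_t$.

Charge each conflict to the client whose boundary causes it. This gives

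$$\sum_t\lambda_t|N(t)|\le2k\sum_t\lambda_t,\qquad \sum_t\lambda_t\deg(t)\le3k^5\sum_t\lambda_t,$$

where $\deg(t)$ counts all conflicts of $t$ within the band. We buy a cheapest route for each client with $|N(t)|>k/\varepsilon$ or $\deg(t)>k^6$, and remove these clients. This costs $O(\varepsilon\Phi)$. So we may assume that

$$|N(t)|\le k/\varepsilon,\qquad\deg(t)\le k^6.\tag{4}$$

The algorithm now makes the following independent random choices.

- Each client becomes an *anchor* with probability $1/(\varepsilon k)$. The anchors *of $t$* are those in $N(t)$.
- Each client becomes a *guard* with probability $L^{22}/k$. The guards *of $t$* are those in $N(t)$ of level exactly $\lambda_t$.
- Each anchor $a$ picks $\tau_a$ uniformly in $[\varepsilon d_a/2,\varepsilon d_a]$. Its *zone* is $Y_a=M_a(\tau_a)$.

A client is *eligible* if it has at most $\varepsilon^{-3}$ anchors and at most $L^{23}$ guards. By Markov's inequality, this fails with probability at most $2\varepsilon$.

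The *hubs* of $t$ are the nodes over the boundaries $\partial Y_a$ of its anchors. An eligible client has at most $H=2k/\varepsilon^3$ hubs. The *stations* of $t$ are the nodes over internal vertices of $Q_s$, where $s$ is $t$ or one of its anchors or guards. Hubs are stations, and so are the nodes over $K_s$ for these $s$.

### 4.2 Plans and bundles.

Fix a client $t$, and add a formal node $\bot$ that belongs to no cut. We write $x\Rightarrow_Jy$ if every member of $\mathcal F'_t$ that contains $x$ and is not covered by $J$ also contains $y$.

This relation is transitive, and it is monotone in $J$. It holds exactly when free arcs and $J$ give a dipath in $D_t$ from $x$ or $t^\circ$ to $y$ or to a node outside $M_t(\varepsilon d_t)$. In particular, $t^\circ\Rightarrow_J\bot$ says that $J$ covers $\mathcal F'_t$. Let $\mathrm{dist}_t(x,y)$ be the minimum cost of a set $J$ with $x\Rightarrow_Jy$.

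Put $b=\lceil6\varepsilon^{-5}\rceil$. A *plan* for an eligible client $t$ is a sequence $t^\circ=x_0,x_1,\dots,x_m=\bot$, with $m\le k^2$, whose intermediate nodes are stations. Each *step* $(x,y)$ between consecutive nodes has one of three types.

- A *private step* has price $\mathrm{dist}_t(x,y)$.
- A *zone step* has one of the anchors of $t$ as its *color*. Its *demand* is $(x,y)$.
- A *jump* has a color in $\{1,\dots,b\}$ that no other step of the plan has. It specifies a *demand* $(x',y')$ with $\mathrm{dist}_t(x,x')+\mathrm{dist}_t(y',y)\le4\lambda_t/L^2$.

Jumps, and zone steps with an end that is not a hub, are *irregular*. A plan may have at most $b$ irregular steps. For a plan $\sigma$, let $\mathrm{price}(\sigma)$ be the total price of its private steps, and let $\sigma_j$ be the list of its steps of color $j$.

An *entry* is a triple $(t,j,\sigma_j)$ with $\sigma_j$ nonempty. A *bundle* is a set of at most $k^6$ entries of distinct clients, consisting only of zone steps or only of jumps. Its *cost* is the minimum cost of a link set $J$ such that $x\Rightarrow_Jy$ holds for each demand $(x,y)$ of the bundle, with respect to the client of that demand.

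Put $\alpha=\varepsilon^3k$ and $\alpha'=k/L^{34}$. The following program has nonnegative variables $u_t$, $z_{t,\sigma}$ and $y_\beta$.

$$\begin{array}{lll}
\text{(LP)}\ \min&\displaystyle\sum_td_tu_t+\sum_{t,\sigma}\mathrm{price}(\sigma)z_{t,\sigma}+\alpha\!\!\sum_{\text{zone }\beta}\!\!\mathrm{cost}(\beta)y_\beta+\alpha'\!\!\sum_{\text{jump }\beta}\!\!\mathrm{cost}(\beta)y_\beta\\[3mm]
\text{s.t.}&\displaystyle u_t+\sum_\sigma z_{t,\sigma}=1&\text{for each client }t,\\[3mm]
&\displaystyle\sum_{\beta\ni(t,j,\ell)}y_\beta=\sum_{\sigma:\,\sigma_j=\ell}z_{t,\sigma}&\text{for each entry }(t,j,\ell).
\end{array}$$

It has $n^{\mathrm{poly}(k)}$ variables and constraints.

### 4.3 Computing the cost of a bundle.

**Lemma 8.** *The cost of a bundle, and a link set attaining it, can be computed in time $n^{\mathrm{poly}(k)}$.*

*Proof.* There are $m\le k^8$ demands. Let $J$ be an optimal link set, and fix a dipath $P_i$ witnessing each demand $i$. We first order $J$ so that every prefix meets the link sequence of each $P_i$ in $O(mk)$ intervals.

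Call $e\in J$ *essential* for demand $i$ if $J-e$ fails that demand. Every link of $J$ is essential for some demand. Let $e_1,e_2,\dots$ be the essential links of demand $i=(x,y)$ of client $t$, in their order on $P_i$. Let $X_j$ be the set of nodes reachable from $\{x,t^\circ\}$ using free arcs and $J-e_j$.

Then $X_j\in\mathcal F'_t$, and $e_j$ is the only link of $J$ that covers it. It contains no node of $P_i$ after $e_j$. Hence it contains no end of $e_{j+1}$, and $X_j\subseteq X_{j+1}$.

Define the $i$-th *rank* of a link as the number of cuts $X_j$ that contain neither of its ends. The essential links of demand $i$ have distinct $i$-th ranks. So at most $m$ links share a rank vector. Order $J$ lexicographically by rank vectors.

Up to $m$ links, a prefix of this order is determined by at most $2m$ conditions of the form "the link has an end in $X$", where $X$ is one of the above cuts. Such a condition changes between consecutive links of a dipath only if one of them covers $X$, or the free walk between them visits $\partial X$. This happens $O(k)$ times, which proves the claim about intervals.

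Now use dynamic programming. A state is a collection of $O(m^2k)$ *segments*, each given by a demand and two nodes. Starting from the empty state, we allow three moves:

- add a segment whose ends are joined by free arcs in the relevant digraph;
- pay for one link, and add it as a segment, in either direction, for any subset of the demands;
- concatenate two segments of the same demand.

We seek the cheapest way to reach a state that has a witnessing segment for every demand. The links paid for in any such sequence satisfy all demands. Adding $J$ in the above order gives such a sequence of cost $c(J)$. There are $n^{\mathrm{poly}(k)}$ states. □

## 5 A cheap solution of the linear program

This section proves the following.

**Proposition 9.** *The expected optimum of (LP) is $O(\varepsilon\Phi)+d(T_0\setminus T')$.*

We construct a random integral solution. To *give up* a client means to set $u_t=1$.

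### 5.1 Stretches and landmarks.

For $t\in T'$, let $P_t$ be a cheapest route for $\mathcal F'_t$ in $O$. By Lemma 4,

$$\sum_tc(P_t)\le8k\,c(O).\tag{5}$$

Call $t\in T'$ *live* if $c(P_t)\le\lambda_t/\varepsilon$. We give up all other clients, at cost $d(T_0\setminus T')+O(\varepsilon\Phi)$. The *users* of a link are the live clients whose routes contain it. They remain users even if we give them up later.

A *break* of $t$ is a node over a vertex that is critical for $t$ or for one of its guards. The breaks divide $P_t$ into *stretches*. A stretch is *short* if it costs at most $\varepsilon^4\lambda_t$, and *long* otherwise. Stretches depend on the guards, but not on the anchors.

Call a client a *stranger* to $t$ if it is different from $t$ and not in conflict with $t$. A link that has a user of level $\lambda_t$ is *foreign* to $t$ if strangers to $t$ form at least an $\varepsilon^2$ fraction of one of these two sets:

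- its users of level $\lambda_t$;
- its users of level at most $\lambda_t$.

A link is *popular* at level $\lambda$ if it has at least $k/L^4$ users of that level. Each popular link $e$ becomes a *landmark* of level $\lambda$ independently with probability $\min\{1,c(e)L^3/\lambda\}$. When we discuss a client, popularity and landmarks refer to its level.

**Lemma 10.** *After giving up clients of expected weight $O(\varepsilon\Phi)$, every remaining client $t$ is eligible and satisfies the following.*

*(i) Every part of $P_t$ without a landmark costs at most $2\lambda_t/L^2$.*

*(ii) The foreign links of $P_t$ before its first foreign landmark, or all of them if there is none, cost at most $2\lambda_t/L^2$.*

*(iii) At most $L^8$ landmarks in the whole graph are not foreign to $t$.*

*Proof.* Summed over all routes, the unpopular links cost at most $5L\cdot(k/L^4)\,c(O)$. We give up each $t$ whose unpopular links cost more than $\lambda_t/L^2$. The weight lost is $O(k\,c(O)/L)$. It remains to show that each property fails with probability $O(\varepsilon)$ for any other client.

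For (i), divide the popular links of $P_t$ greedily into consecutive groups of cost at least $\lambda_t/(4L^2)$, with a possible remainder. There are $O(L^2/\varepsilon)$ groups, and each has no landmark with probability at most $e^{-L/4}$. A popular link of cost at least $\lambda_t/L^3$ is always a landmark. So a landmark-free part whose popular links cost more than $\lambda_t/L^2$ contains a whole group.

For (ii), the popular foreign links before the first foreign landmark cost more than $\lambda_t/L^2$ with probability at most $e^{-L}$.

For (iii), a popular link that is not foreign to $t$ has at least $k/(2L^4)$ users of level $\lambda_t$ in $N(t)+t$. By (4), the routes of these clients cost at most $2k\lambda_t/\varepsilon^2$ in total. So such links cost at most $4L^4\lambda_t/\varepsilon^2$, and they include at most $4L^7/\varepsilon^2$ landmarks in expectation. Now apply Markov's inequality. □

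### 5.2 Sharing the jumps.

Let $p$ be a landmark of level $\lambda$, and let $U(p)$ be the set of its users of that level. For $s\in U(p)$, follow the stretch of $P_s$ from $p$ onwards, including $p$. Let $p_s$ be the first landmark encountered that is foreign to $s$. If there is none, let $p_s$ be the last landmark of the stretch.

**Lemma 11.** *There are link sets $Z(p)$, of cost at most $L^{29}\lambda$ for landmarks of level $\lambda$, with the following property. After giving up further clients of expected weight $O(\varepsilon\Phi)$, for every remaining client $t$ and every landmark $p$ on $P_t$,*

$$\mathrm{tail}(p)\Rightarrow_{Z(p)}\mathrm{head}(p_t).$$

*If $p_t$ is foreign to $t$, then also $\mathrm{tail}(p)\Rightarrow_{Z(p)}\bot$. Here heads and tails refer to the direction of $P_t$.*

*Proof.* Let $\nu=\lceil L^{14}\rceil$. All samples below are independent, uniform, and drawn with replacement.

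For each landmark $p$, sample $\nu$ of its users of level $\lambda$ and $\nu$ of its users of level at most $\lambda$. Let $E(p)$ consist of the links of their routes. If $p$ is foreign to $t$, then with probability at least $1-e^{-\varepsilon^2\nu}$ a stranger to $t$ is sampled. In that case Lemma 3(b) gives $x\Rightarrow_{E(p)}\bot$ for $t$, for either end $x$ of $p$.

Next take a fresh sample of $\nu$ clients $s\in U(p)$. Let $Z(p)$ be the union, over these $s$, of the links of $P_s$ and the set $E(p_s)$. It costs at most $\nu(2\nu+1)\lambda/\varepsilon\le L^{29}\lambda$.

For $s,t\in U(p)$, say that $s$ is *blocked* for $t$ if they are in conflict and the part of $P_s$ from $p$ to $p_s$ visits $K_t$. Say that $s$ is *useful* to $t$ if it is not blocked, and either $p_s=p_t$ or $p_s$ is foreign to $t$.

Suppose that a useful $s$ is sampled. If $s$ is a stranger to $t$, then Lemma 3(b) gives $\mathrm{tail}(p)\Rightarrow_{Z(p)}\bot$, which implies both assertions. Otherwise $P_s$ joins $p$ to $p_s$ by a walk without $t$-critical vertices. An uncovered member of $\mathcal F'_t$ that contains an end of $p$ then contains this whole walk, including both ends of $p_s$. If $p_s$ is foreign to $t$, then $E(p_s)$ leads on to $\bot$, except with probability $e^{-\varepsilon^2\nu}$. If it is not foreign, then $p_s=p_t$. So it suffices to sample a useful client.

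**Few clients are blocked:** Fix $s$. List the clients $t\in N(s)$ of level $\lambda$ in the order in which $P_s$ first visits $K_t$ after $p$. The stretch ends no later than the visit belonging to the first guard in this list. So $s$ is blocked for at most $k/L^{22}\le|U(p)|/L^{18}$ clients in expectation.

Put $\eta=L^{-13}$. In expectation, at most a $2L^{-5}$ fraction of the clients $t\in U(p)$ find more than an $\eta/2$ fraction of $U(p)$ blocked.

**Many clients have a suitable destination:** Call a landmark *rare* if it equals $p_s$ for less than an $\eta$ fraction of the $s\in U(p)$. Let $\rho$ be the fraction of $s\in U(p)$ whose $p_s$ is rare.

If $\rho\le2L^8\eta$, then all but a $2L^{-5}$ fraction of the $t\in U(p)$ share their $p_t$ with at least an $\eta$ fraction of $U(p)$.

If $\rho>2L^8\eta$, consider any $t$ satisfying Lemma 10(iii). The rare landmarks that are not foreign to $t$ account for a fraction at most $L^8\eta$. So $p_s$ is foreign to $t$ for at least an $\eta$ fraction of the $s\in U(p)$.

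Thus, apart from an expected $O(L^{-5})$ fraction of $U(p)$, each remaining client finds an $\eta/2$ fraction of $U(p)$ useful. The sample misses all of these with probability at most $e^{-L/2}$.

We give up every client that fails at some landmark. A route has at most $L^3/\varepsilon$ landmarks in expectation. So we give up an expected $O(L^{-2}/\varepsilon)$ fraction of each level. □

### 5.3 Construction of the plans.

Let $t$ be a remaining client. Its *final* stretch is the first stretch that contains a foreign landmark, or its last stretch if there is none. We ignore the part of $P_t$ after the final stretch.

Each earlier long stretch contains a landmark, by Lemma 10(i). Let $p$ be its first landmark, so that $p_t$ is its last. We replace the stretch by a jump between its ends, with demand $(\mathrm{tail}(p),\mathrm{head}(p_t))$. Lemma 10(i) shows that this is a valid jump.

The final stretch becomes a step to $\bot$. If it has no landmark, this is a private step of price at most $2\lambda_t/L^2$. Otherwise it is a jump as above, except that the demand is $(\mathrm{tail}(p),\bot)$ when $p_t$ is foreign.

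What remains are runs of short stretches. We greedily merge each run into *chunks* of cost at most $2\varepsilon^4\lambda_t$, so that all but the last chunk of a run cost at least $\varepsilon^4\lambda_t$. We then divide the chunks at the hubs of $t$ into *pieces*. A chunk is *spoiled* if one of its links covers the zone of an anchor of $t$.

Consider a piece of an unspoiled chunk. If some anchor $a$ of $t$ is a user of one of its links, then the piece becomes a zone step, colored by one such $a$. All other pieces become private steps.

There are at most $\varepsilon^{-5}+1$ jumps and $2\varepsilon^{-5}+1$ chunks. Each chunk gives at most two irregular steps. So there are at most $b$ irregular steps, and at most $H+b+1\le k^2$ steps in all. We have constructed a plan.

**Lemma 12.** *The expected total price of these plans is $O(\varepsilon\Phi)$.*

*Proof.* The chunks are independent of the anchors and their zones. By (3) and (4), a chunk is spoiled with probability at most

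$$\varepsilon^{-2}\cdot\frac{2\varepsilon^4\lambda_t}{\varepsilon\lambda_t/2}=4\varepsilon.$$

By (5), spoiled chunks contribute $O(\varepsilon\Phi)$. Private final steps and foreign links contribute $O(\Phi/L^2)$, by Lemma 10.

It remains to count the pairs $(t,e)$ such that $t$ uses $e$, the link $e$ is not foreign to $t$, and no anchor of $t$ uses $e$. Let $e$ have $n_e$ users, and let $C$ be the set of users to which $e$ is not foreign. Order $C$ by nonincreasing level.

Each client of $C$ has fewer than $\varepsilon^2n_e$ strangers after it. So at most $\varepsilon n_e$ clients have more than $\varepsilon n_e$ strangers before them. Any other client $t$, in position $i$, has at least $i-1-\varepsilon n_e$ predecessors in $N(t)$. Each of these is an anchor with probability $1/(\varepsilon k)$.

Summing a geometric series, the expected number of pairs at $e$ is at most $2\varepsilon n_e+\varepsilon k+1$. Multiply by $c(e)$, sum over $e\in O$, and use (5). □

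### 5.4 Sharing the zone steps.

For an anchor $a$, let $Z_a$ consist of the links of all pieces of color $a$.

**Lemma 13.** $\ \mathbb E\sum_ac(Z_a)=O(\varepsilon^{-2})\,c(O)$.

*Proof.* A piece of color $a$ contains a link of $P_a$. That link has an end in $M_a(\varepsilon d_a)\subseteq Y_a$. No link of the piece covers $Y_a$, and its interior avoids $\partial Y_a$. Hence both ends of every link of $Z_a$ lie in $Y_a^\circ$.

Fix the guards, and fix a link $e$ that lies on a short stretch. Among the live clients that have $e$ on a short stretch, let $t$ have the lowest level. Let $W$ be the set of clients $a$ such that $\lambda_a\ge\lambda_t$ and $h_a>\varepsilon d_a/2$ at both ends of $e$.

If $e\in Z_a$, then $a\in W$. The set $W$ does not depend on the anchors. So it suffices to show that $|W|=O(k/\varepsilon)$.

We claim that there are a vertex $z\in M_t^\circ$ and a client $s$, equal to $t$ or to a guard of $t$, with two properties:

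- either $z=t$ or $z\in K_s$;
- some walk of cost at most $\varepsilon^4\lambda_t$ joins $z$ to an end of $e$, and all its other vertices lie in $M_t^\circ\setminus K_t$.

If the stretch containing $e$ starts at a node $z^\circ$, take its initial part. Otherwise it starts at a break $w^+$ and continues to $\mathrm{pred}(w)^\circ$. The latter is not a break, so $\mathrm{pred}(w)\neq w$ and $w$ lies on a path of $Q_t$. Go from $\mathrm{pred}(w)$ along this free path towards $t$, and let $z$ be the first vertex of $K_t+t$ encountered. These vertices are all inner in $M_t$. This proves the claim.

By (4), at most $2k/\varepsilon+2$ members of $W$ equal $s$ or $t$ or are in conflict with one of them. Let $a$ be any other member. By Lemma 3(c), no vertex of the walk except $z$ is $a$-critical.

The walk costs less than $\varepsilon d_a/2$. So the nodes reachable in $D_a$ from $a^\circ$ and the chosen end of $e$, using free arcs and the links of the walk, form a member $X$ of $\mathcal F_a$. Following the walk backwards shows that $z\in X^+\subseteq M_a^+$.

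If $z\in\partial M_a$, then $z\in K_a$. If $z\in M_a^\circ$, then $z\ne t$, so $z\in K_s$, and Lemma 3(c) again gives $z\in K_a$. Since $z\in M_t^\circ$, Lemma 3(d) shows that all these clients $a$ are pairwise in conflict. So there are at most $2k$ of them. □

*Proof of Proposition 9.* Set $z_{t,\sigma}=1$ for each constructed plan. The clients given up and the private steps contribute $O(\varepsilon\Phi)+d(T_0\setminus T')$.

For each anchor $a$, put all entries of color $a$ into one bundle, with $y_\beta=1$. By (4) it has at most $k^6$ entries, and it costs at most $c(Z_a)$. By Lemma 13, these bundles contribute $\alpha\cdot O(\varepsilon^{-2})c(O)=O(\varepsilon\Phi)$.

For each landmark $p$, the jumps whose first landmark is $p$ belong to distinct clients. Divide them into bundles of $k$ entries, with at most one smaller bundle, and give each the value $y_\beta=1$. Each costs at most $c(Z(p))\le L^{29}\lambda$.

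Level $\lambda$ has at most $L^3c(O)/\lambda$ landmarks in expectation, and each client has at most $b$ jumps. So these bundles contribute at most

$$\alpha'\Big(5L^{33}c(O)+\frac{bL^{29}}{k}\,d(T_0)\Big)=O(\Phi/L).\qquad\square$$

## 6 Rounding the linear program

This section proves Proposition 7, and thereby completes the proof of Theorem 1.

### 6.1 The algorithm.

Take an optimal solution of (LP). To *buy* a bundle is to buy the link set given by Lemma 8. All draws below are independent.

1. Draw each zone bundle $\beta$ a Poisson number of times, with mean $\alpha y_\beta$.
2. Draw each bundle $\beta$, of either kind, a Poisson number of times, with mean $\alpha'y_\beta$.
3. Buy all drawn bundles. Then, for each client $t$, buy a cheapest link set that completes a cover of $\mathcal F_t$.

The output always covers all halos of the band. Since $\alpha'\le\alpha$, the bundles cost at most twice the LP value in expectation. A client with $u_t>1/2$ pays at most $2u_td_t$ in Step 3.

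Fix a client $t$ with $u_t\le1/2$. Let $\mu$ be the distribution on its plans proportional to $z_{t,\sigma}$, and put

$$w=\mathbb E_\mu[\mathrm{price}(\sigma)]+d_t/L.$$

**Lemma 14.** *With probability at least $1-1/k$, client $t$ pays at most $10w+d_t/L+\varepsilon d_t$ in Step 3.*

A client never pays more than $d_t$. So Lemma 14 and Proposition 9 together imply Proposition 7.

### 6.2 Two properties of the sample.

A bundle contains at most one entry of $t$. Hence the entries of $t$ are drawn according to independent Poisson processes, one for each color and each of Steps 1 and 2. By ignoring some draws, we may assume that their intensities are exactly $\alpha/2$ and $\alpha'/2$ times the distribution of $\sigma_j$ under $\mu$. We include imaginary draws of the empty list.

Call the steps drawn in Step 1 *base steps*. We generate Step 2 in two stages. First, for each color, draw a Poisson number of independent *candidate* lists, with mean $S=kL^{28}$. Then let each candidate *survive* independently with probability $q=\alpha'/(2S)=L^{-62}/2$.

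Put

$$\Lambda=\Big\lfloor\frac{L}{200\log_2L}\Big\rfloor .$$

Then $q^\Lambda\ge k^{-1/2}$. Both $b$ and the number of colors are $O(L^{1/2})=o(\Lambda)$.

**Property A:** Let $U,U'$ be sets of hubs with $|U|+|U'|\le10H/\Lambda$. If a random plan has a zone step from $U$ to $U'$ with probability at least $1/2$, then some base step goes from $U$ to $U'$.

For a fixed pair, one of the at most $\varepsilon^{-3}$ zone colors has such a step with probability at least $\varepsilon^3/2$. So the pair violates the property with probability at most

$$\exp(-\alpha\varepsilon^3/4)=\exp(-kL^{-0.6}/4).$$

The number of pairs is $\exp\big(O(H\log\Lambda/\Lambda)\big)=\exp\big(O(kL^{-0.7}\log^2L)\big)$. Hence Property A fails with probability $o(1/k)$.

A *chain* is a sequence $X_0\subseteq\dots\subseteq X_{\Lambda-1}$ of members of $\mathcal F'_t$. A step $(x,y)$ *skips* the chain if $x\in X_i$ and $y\notin X_{i+1}$ for some $i\le\Lambda-2$. A list skips the chain if one of its steps does.

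**Property B:** Each color has between $S/2$ and $2S$ candidates. For every chain and every color $j$, the fraction of candidates of color $j$ that skip the chain is within $1/L$ of the probability that $\sigma_j$ skips it.

We use the Vapnik–Chervonenkis inequality [3, Theorem 12.5]. It states that if a family of events induces at most $\Pi$ subsets on any $m$ points, then on $m$ independent samples, all empirical frequencies are within $\xi$ of their probabilities, except with probability $8\Pi e^{-m\xi^2/32}$.

The stations of $t$ lie on $O(L^{23})$ path families $Q_s$. List the internal vertices of one family path by path. Given a tight cut $X$, classify each vertex as inner, boundary, or outside $X^+$. An inner vertex has no free neighbor outside $X^+$, so the class changes at most $3k$ times along the list.

Any $2S$ lists involve only $\mathrm{poly}(k)$ stations. On these stations, a tight cut therefore has $\exp(O(kL^{24}))$ possible patterns, and a chain has $\exp(O(kL^{25}))$. On the other hand, $m\xi^2\ge kL^{26}/2$ for $m\ge S/2$ and $\xi=1/L$. Together with Poisson tail bounds, this shows that Property B fails with probability $o(1/k)$.

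### 6.3 Splicing the steps.

Form a digraph on the nodes of $D_t$ and $\bot$, with three kinds of arcs:

- a *private arc* $(x,y)$ of length $\Lambda\,\mathrm{dist}_t(x,y)/(10w)$, for every pair with $x\neq\bot$;
- an arc of length $0$ for every base step;
- an arc of length $1$ for every step of a candidate.

**Lemma 15.** *Assume Properties A and B. After deleting any set of at most $S/L$ candidates, this digraph has a $t^\circ,\bot$-dipath of length at most $\Lambda$.*

*Proof.* Let $\pi$ denote distance from $t^\circ$ after the deletion, and suppose that $\pi(\bot)>\Lambda$. For $0\le\theta\le\Lambda$, put $X_\theta=\{x:\pi(x)\le\theta\}$. This set contains $t^\circ$, is closed under free arcs, and has no node outside $M_t(\varepsilon d_t)$. So $X_\theta\in\mathcal F'_t$.

For any $\phi\in[0,1)$, no remaining candidate skips the chain $X_\phi,X_{\phi+1},\dots,X_{\phi+\Lambda-1}$. By Property B, each list $\sigma_j$ skips it with probability at most $3/L$. Summing over the colors, with probability $1-o(1)$ no zone step or jump of a random plan skips it.

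Choose $\theta$ uniformly in $[1,\Lambda-1)$, and let $\phi$ be its fractional part. Independently choose a plan from $\mu$. Some step $(x,y)$ of the plan leaves $X_\theta$.

The private steps of the plan have expected total length at most $\Lambda/10$. So one of them leaves $X_\theta$ with probability at most $1/9$. If $(x,y)$ is not private and does not skip the chain, then

$$\theta-1<\pi(x)\le\theta<\pi(y)\le\theta+1.\tag{6}$$

The probability that some irregular step satisfies (6) is at most $b/(\Lambda-2)=o(1)$.

Let $U_\theta$ and $U'_\theta$ be the sets of hubs with $\pi$ in $(\theta-1,\theta]$ and in $(\theta,\theta+1]$, respectively. We have shown that, with probability at least $4/5$, the plan has a zone step from $U_\theta$ to $U'_\theta$.

Also $\mathbb E(|U_\theta|+|U'_\theta|)\le2H/(\Lambda-2)$. So this sum exceeds $10H/\Lambda$ with probability at most $1/4$. Hence for some $\theta$, the pair $U_\theta,U'_\theta$ satisfies the hypotheses of Property A. A base step then goes from $U_\theta$ to $U'_\theta$. It has length $0$ and increases $\pi$, a contradiction. □

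*Proof of Lemma 14.* Assume Properties A and B. Repeatedly take a dipath given by Lemma 15, and delete the at most $\Lambda$ candidates that it uses. Since $k\Lambda\le S/L$, we obtain $k$ dipaths that use pairwise disjoint sets of candidates.

For each dipath, all of its candidates survive with probability at least $q^\Lambda\ge k^{-1/2}$. These events are independent. So at least one of them occurs, except with probability $e^{-\sqrt k}$.

Take such a dipath. The purchased bundles satisfy the demands of all its zone steps and jumps. Its private arcs cost at most $10w$. Connecting its at most $\Lambda$ jumps to their demands costs at most $4\Lambda\lambda_t/L^2\le d_t/L$.

Adding these links to the purchased bundles gives a set $J$ with $t^\circ\Rightarrow_J\bot$, so $J$ covers $\mathcal F'_t$. Links of cost at most $\varepsilon d_t$ complete a cover of $\mathcal F_t$. □
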